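# Fictitious play in zero-sum networks without derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ewerhart and Valkanova (2020) proved that continuous-time fictitious play converges to the set of Nash equilibria in every zero-sum network, at rate $1/\tau$. This note gives an elementary proof that covers all measurable paths and involves no differentiation. The average of play over a short interval is a best response, and it earns zero against itself. As a result, the usual Lyapunov function, multiplied by time, has a local minimum at every point and is therefore constant. The same observation yields a direct proof of the discrete-time theorem, which contains Robinson's theorem. It also extends Shapiro's bound on the rate of convergence to zero-sum networks.

*JEL classification:* C72, D83, D85

*Keywords:* Fictitious play; Networks; Zero-sum games; Robinson's theorem

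## 1. Introduction

Under fictitious play (Brown, 1951; Robinson, 1951), each player keeps choosing a best response to the average of her opponents' past behavior. The classical convergence results concern two-person zero-sum games. Ewerhart and Valkanova (2020), henceforth EV, extended them to *zero-sum networks*, in which payoffs arise from bilateral interactions and add up to zero across all players. Their main theorem (Proposition 1, with Corollary 1) states that every continuous-time fictitious play in such a game approaches the set of Nash equilibria, and that the players' total gain from deviating is exactly proportional to $1/\tau$. Their Proposition 5 establishes convergence in discrete time.

This note proves these results from two facts. First, in a finite game, a small change of beliefs creates no new best responses. Hence the *average* of play over a short interval that begins or ends at time $\tau$ is a best response at time $\tau$. Second, this average, like any strategy profile, earns a total payoff of zero against itself. Hence its cumulative payoff is the same at both ends of the interval.

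In continuous time, these facts and the connectedness of an interval give the theorem, including the exact rate. In discrete time, they are applied at a worst accumulation point of the beliefs. Neither proof invokes a result from the literature on games or on dynamical systems. As a by-product, the method bounds the rate of convergence in discrete time, a question that EV (Sec. 5) left open.

*Related literature.* The Lyapunov function used below goes back to Brown (1951). The proofs known to me for general continuous-time paths differentiate it almost everywhere by an envelope argument and then integrate (Hofbauer, 1995; Harris, 1998; Hofbauer and Sorin, 2006; Hofbauer and Sandholm, 2009). Viossat and Zapechelnyuk (2013, Prop. 2 and Remark 4) give a particularly short version, and EV use a Dini derivative. Closest in spirit to this note is Driesen (2009), who obtains the two-person result from Monderer et al. (1997), but only for paths of pure choices. It is familiar from this line of work that the cumulative gain from deviating does not change while one fixed profile is played and remains optimal. The new step here is to let the average over an interval take the place of that fixed profile, so that no regularity of the path is needed.

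In discrete time, there are two standard routes. Robinson (1951) argues by induction over submatrices, and Shapiro (1958) extracts a rate from her proof. Harris (1998) and Hofbauer and Sorin (2006) approximate the process by a differential inclusion. EV also pass through continuous time, as do Park et al. (2023) and, for monotone variational inequalities, Hough (2026). The proof below needs neither the induction nor the approximation, although the idea of examining which strategies can be optimal within a window of time is Robinson's. Writing a zero-sum game as a single bilinear form that vanishes on the diagonal is standard as well; see Abernethy et al. (2021, App. B) for two players, and the related remark of Hofbauer on networks reported in EV (fn. 19).

Section 2 fixes notation, and Section 3 proves the main theorem. Section 4 treats discrete time. Section 5 offers some final comments. The discrete-time rate is derived in the Appendix.

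## 2. Preliminaries

### 2.1. Network games

Players $i=1,\dots,n$ are the nodes of an undirected graph without loops. Player $i$ has a set of neighbors $N(i)$ and a finite, nonempty strategy set $X_i$. A strategy $x_i\in X_i$ prescribes an action $\sigma_{ij}(x_i)$ in the bilateral game with each neighbor $j$, and payoffs are

$$u_i(x)=\sum_{j\in N(i)}u_{ij}\big(\sigma_{ij}(x_i),\sigma_{ji}(x_j)\big).$$

Let $\Sigma=\Delta(X_1)\times\dots\times\Delta(X_n)$ be the set of mixed profiles, regarded as stacked vectors and equipped with the maximum norm. Pure strategies are identified with unit vectors. Let $A$ be the block matrix whose block $A_{ij}$ has entries $u_{ij}(\sigma_{ij}(x_i),\sigma_{ji}(x_j))$ if $j\in N(i)$, and is zero otherwise. Then

$$\nu\cdot A\mu=\sum_{i=1}^n u_i(\nu_i,\mu_{-i})\qquad(\nu,\mu\in\Sigma).\tag{1}$$

Write $\mathrm{MBR}(\mu)$ for the set of profiles $\nu$ in which every $\nu_i$ is a best response to $\mu_{-i}$. The terms in (1) can be maximized separately, so $\mathrm{MBR}(\mu)$ is the set of maximizers of $\nu\mapsto\nu\cdot A\mu$ on $\Sigma$. The total gain from deviating is

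$$\mathcal L(\mu)=\sum_{i=1}^n\Big(\max_{x_i\in X_i}u_i(x_i,\mu_{-i})-u_i(\mu)\Big)=\max_{\nu\in\Sigma}\nu\cdot A\mu-\mu\cdot A\mu .$$

This function is continuous and nonnegative, and its zeros are the Nash equilibria.

The following standard fact is where finiteness of the game enters.

**Lemma 1.** *For every $\mu\in\Sigma$, (i) any average of profiles in $\mathrm{MBR}(\mu)$ lies in $\mathrm{MBR}(\mu)$, and (ii) $\mathrm{MBR}(\mu')\subseteq\mathrm{MBR}(\mu)$ for all $\mu'\in\Sigma$ sufficiently close to $\mu$.*

**Proof.** A profile belongs to $\mathrm{MBR}(\mu)$ if and only if it gives zero weight to every pure strategy that is suboptimal against $\mu$. Averaging preserves zero weights, which gives (i). Each of these finitely many strategies remains suboptimal near $\mu$ by continuity, which gives (ii). □

### 2.2. Continuous-time fictitious play

A *path* is a measurable map $m:[0,\infty)\to\Sigma$. It generates the beliefs

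$$\alpha(\tau)=\frac1\tau\int_0^\tau m(r)\,dr\qquad(\tau>0),$$

which are continuous in $\tau$. For distinct times $s,\tau>0$, in either order, the *average of play between $s$ and $\tau$* is the profile $p=\frac1{\tau-s}\int_s^\tau m(r)\,dr\in\Sigma$. Thus,

$$\tau\alpha(\tau)=s\alpha(s)+(\tau-s)\,p.\tag{2}$$

**Definition 1 (CTFP).** A path $m$ is a *continuous-time fictitious play* if $m(\tau)\in\mathrm{MBR}(\alpha(\tau))$ for almost every $\tau\ge1$.

This is the definition of Harris (1998). It includes that of EV, who ask for optimality at every $\tau\geq1$.

**Definition 2.** A path *converges to the set of Nash equilibria* if all accumulation points of $\alpha(\tau)$, as $\tau\to\infty$, are Nash equilibria.

Since $\mathcal L$ is continuous, a path converges in this sense whenever $\mathcal L(\alpha(\tau))\to0$.

## 3. Zero-sum networks

A network game is a *zero-sum network* if $u_1(x)+\dots+u_n(x)=0$ for every pure profile $x$. The bilateral games themselves need not be zero-sum. The main theorem of EV, together with its exact rate, reads as follows.

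**Proposition 1.** *Every CTFP in a zero-sum network satisfies*

$$\mathcal L(\alpha(\tau))=\frac{\mathcal L(\alpha(1))}{\tau}\qquad(\tau\ge1),$$

*and therefore converges to the set of Nash equilibria.*

**Proof.** By (1) and the zero-sum property, $\mu\cdot A\mu=0$ for every $\mu\in\Sigma$. In particular, $\mathcal L(\mu)=\max_{\nu\in\Sigma}\nu\cdot A\mu$. If $p$ is the average of play between $s$ and $\tau$, then (2) and $p\cdot Ap=0$ give

$$\tau\,p\cdot A\alpha(\tau)=s\,p\cdot A\alpha(s)\le s\,\mathcal L(\alpha(s)).\tag{3}$$

Put $W(\tau)=\tau\mathcal L(\alpha(\tau))$, and fix $\tau\ge1$. If $s\ge1$ is sufficiently close to $\tau$, on either side, then Lemma 1(ii) and the continuity of $\alpha$ show that $m(r)\in\mathrm{MBR}(\alpha(\tau))$ for almost all $r$ between $s$ and $\tau$. So $p\in\mathrm{MBR}(\alpha(\tau))$ by Lemma 1(i), and (3) becomes

$$W(\tau)\le W(s).$$

Thus, every point of $[1,\infty)$ is a local minimum of $W$ on that interval. For each $c\in\mathbb R$, the set $\{\tau\ge1:W(\tau)\ge c\}$ is therefore open in $[1,\infty)$. It is also closed, because $W$ is continuous. Hence it is either empty or all of $[1,\infty)$, and so $W$ is constant. □

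In particular, no player can gain more than $\mathcal L(\alpha(1))/\tau$ by deviating from $\alpha(\tau)$, and the order $1/\tau$ is the same for all networks.

For comparison, the envelope proof in its shortest form runs as follows. The function $W$ is Lipschitz, hence differentiable almost everywhere. By Lebesgue's differentiation theorem, $\tau\alpha(\tau)$ has derivative $m(\tau)$ almost everywhere. An envelope argument then gives $W'(\tau)=m(\tau)\cdot Am(\tau)=0$ almost everywhere. Finally, an absolutely continuous function with this property is constant.¹ That argument is brief because it calls on three theorems from the theory of differentiation. The proof above dispenses with all three, and with the envelope argument. It uses only linearity and positivity of the integral and the connectedness of an interval.

> ¹ Continuity alone would not suffice for this step, as the Cantor function shows. The same applies to the almost-everywhere bound on the Dini derivative in EV (eq. 15), which has to be combined with the Lipschitz property of $W$.

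## 4. Discrete-time fictitious play

A sequence of pure profiles $y(0),y(1),\dots$ will be identified with the path $m(\tau)=y(\lfloor\tau\rfloor)$. At an integer time $t\geq 1$, the belief $\alpha(t)=\frac1t\sum_{r=0}^{t-1}y(r)$ is then the profile of empirical frequencies.

**Definition 3 (DTFP).** The sequence is a *discrete-time fictitious play* if there is an integer $t^*\ge1$ such that $y(t)\in\mathrm{MBR}(\alpha(t))$ for all integers $t\ge t^*$.

As in EV, both the initial choices and the breaking of ties are arbitrary. Inequality (3) remains available, because its derivation applies to any path in a zero-sum network. Moreover, (2) gives $\alpha(\tau)-\alpha(s)=(1-s/\tau)(p-\alpha(s))$, so that

$$\|\alpha(\tau)-\alpha(s)\|\le1-\frac s\tau\qquad(0<s\le\tau).\tag{4}$$

The next result is Proposition 5 of EV. For $n=2$, it is Robinson's theorem.

**Proposition 2.** *Every DTFP in a zero-sum network converges to the set of Nash equilibria.*

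**Proof.** Let $c=\limsup_{\tau\to\infty}\mathcal L(\alpha(\tau))\in[0,\infty)$. Since $\Sigma$ is compact, there are times $\tau_k\to\infty$ such that $\alpha(\tau_k)\to\mu$ with $\mathcal L(\mu)=c$. By Lemma 1(ii), there is $\delta\in(0,1)$ such that $\mathrm{MBR}(\mu')\subseteq\mathrm{MBR}(\mu)$ whenever $\|\mu'-\mu\|\le2\delta$.

Let $p_k$ be the average of play between $s_k=(1-\delta)\tau_k$ and $\tau_k$. For large $k$ and every $r\in[s_k,\tau_k]$, we have $\lfloor r\rfloor\ge t^*$ and, by (4),

$$\|\alpha(\lfloor r\rfloor)-\mu\|\le\delta+\frac1{\tau_k}+\|\alpha(\tau_k)-\mu\|\le2\delta .$$

All play in this interval therefore lies in $\mathrm{MBR}(\mu)$, so $p_k\cdot A\mu=c$. By (3),

$$p_k\cdot A\alpha(\tau_k)\le(1-\delta)\,\mathcal L(\alpha(s_k)).$$

The left-hand side equals $c+p_k\cdot A(\alpha(\tau_k)-\mu)$ and thus tends to $c$. The right-hand side has limit superior at most $(1-\delta)c$. Hence $c=0$. □

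Intuitively, play over the last fraction $\delta$ of the history adds a negligible amount to the cumulative gain from deviating. The average gain must therefore have been larger before, by a factor of about $1/(1-\delta)$. This is impossible at a positive limit superior.

For two players, Shapiro (1958) showed that $\mathcal L(\alpha(t))=O(t^{-1/(|X_1|+|X_2|-2)})$. EV note the difficulty of carrying this bound over to networks. It does carry over if the compactness argument above is replaced by a counting argument. Let

$$d=\max\Big\{2,\ \sum_{i=1}^n(|X_i|-1)\Big\},\qquad a=\max_{i,\,x_i,\,x_i',\,x_{-i}}\big|u_i(x_i',x_{-i})-u_i(x_i,x_{-i})\big| .$$

**Proposition 3.** *Every DTFP in a zero-sum network satisfies*

$$\mathcal L(\alpha(t))\le na\Big(\frac{t^*}{t}+\frac4{t^{1/d}}\Big)\qquad\text{for all integers }t\ge t^* .$$

**Proof.** See the Appendix. □

The exponent cannot be made independent of the size of the game (Daskalakis and Pan, 2014), even when best responses are unique after the first stage (Abernethy et al., 2026). No claim is made that $1/d$ is optimal.

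## 5. Concluding remarks

Convergence of fictitious play in zero-sum networks, in continuous as well as in discrete time, comes down to inequality (3) and a suitable choice of the interval. Each assumption has one role. The network structure makes (1) bilinear, the zero-sum property gives $p\cdot Ap=0$, and finiteness gives Lemma 1(ii).

The last point also marks a limit of the method. With a continuum of pure strategies, as in Hofbauer and Sorin (2006), arbitrarily small changes of beliefs may create new best responses, and the proofs above do not apply as they stand.

## Appendix. Proof of Proposition 3

For an integer $t\ge1$, define the *deficit* of strategy $x_i\in X_i$ at stage $t$ by

$$g_i(x_i,t)=t\Big(\max_{x_i'}u_i(x_i',\alpha_{-i}(t))-u_i(x_i,\alpha_{-i}(t))\Big)=\max_{x_i'}\sum_{r=0}^{t-1}\Big(u_i(x_i',y_{-i}(r))-u_i(x_i,y_{-i}(r))\Big).$$

The second equality holds because payoffs are sums of bilateral terms. A deficit changes by at most $a$ per stage, and it is zero at any stage $r\ge t^*$ at which the strategy is played. Consequently, as in Robinson (1951), if $t-\ell\ge t^*$, then every strategy played at one of the stages $t-\ell,\dots,t-1$ has deficit at most $a\ell$ at stage $t$.

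Fix $t=t^*+k$ with $k\ge1$, and let $q=\lfloor k^{1/d}\rfloor$. Then $q^d\le k$ and $q\ge k^{1/d}/2$. Every player has a strategy with zero deficit, so at most $d$ deficits are positive at stage $t$. Consider the $d+1$ pairwise disjoint, possibly empty, intervals

$$I_0=(0,a],\qquad I_j=(aq^{j-1},aq^j]\quad(j=1,\dots,d).$$

One of them, say $I_j$, contains none of these deficits. Put $\ell=q^j\le k$. Any strategy played at one of the stages $t-\ell,\dots,t-1$ has a deficit at stage $t$ that is at most $a\ell$ and lies outside $I_j$. That deficit is therefore at most $a\ell/q$.

Let $p$ be the average of play between $t-\ell$ and $t$, and write $W(t)=t\mathcal L(\alpha(t))$ as before. By (3) and (1),

$$W(t)-W(t-\ell)\le W(t)-t\,p\cdot A\alpha(t)=\sum_{i=1}^n\sum_{x_i\in X_i}p_i(x_i)\,g_i(x_i,t)\le\frac{na\ell}{q}\le2na\sum_{h=k-\ell+1}^{k}h^{-1/d}.$$

Since $1\le\ell\le k$, strong induction on $k\geq 0$ yields

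$$W(t^*+k)\le W(t^*)+2na\sum_{h=1}^kh^{-1/d}.$$

Now $W(t^*)\le na\,t^*$, because $\mathcal L\le na$. Further, since $d\ge2$, the sum is at most $\int_0^kz^{-1/d}\,dz\le2k^{1-1/d}$. Dividing by $t=t^*+k$ and using $k\le t$ gives the stated bound. □
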